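# The Round Complexity of Distributed Conformal Prediction via Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a conformal predictor over a network amounts to locating one quantile of scores scattered across $K$ devices. Existing decentralized protocols either send one scalar per round and rely on tuned hyperparameters, or send a whole histogram and rely on the spectral gap. We determine, up to constant factors, how many rounds calibration needs when devices exchange short messages in pairs.

Let each device hold $m$ scores from its own distribution, with $K$ large and $m$ at most polynomial in $K$. Let messages have logarithmic to polylogarithmic length. Let the network be independent of the data and of the devices' coins, and halve the mean squared consensus error every $\tau\le 2^{Km}$ rounds. For fixed $\theta>0$, and in the worst case over networks and distributions, reaching the accuracy of centralized calibration takes

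- $\Theta(\tau\log K)$ rounds if $m\le K^{1-\theta}$;
- $\Theta(\tau\log K\log\log K)$ rounds if $m=K$;
- $\Theta(\tau\log^2K/\log\log K)$ rounds if $m\ge K^{1+\theta}$.

One formula covers these regimes and those between them. The lower bound applies to all interactive randomized protocols. The upper bound is attained by tournament-based distributed conformal prediction (T-DCP), which does not know $\tau$ and guarantees coverage at every round, even if the network never mixes. The rates are asymptotic, and their constants are very large.

## 1. Introduction

### 1.1. Context and Motivation

Conformal prediction (CP) turns a pre-trained model into a set predictor by thresholding its scores at an empirical quantile of held-out data (Vovk et al., 2005). When several devices hold these data, the quantile must be found by communication. Early work assumed a central server (Humbert et al., 2023; Lu et al., 2023; Zhu et al., 2024).

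Wen et al. (2025) removed the server and proposed two protocols for general graphs. Quantile-based distributed CP (Q-DCP) sends one scalar per round, but its coverage depends on a prior bound on the unknown quantile. Histogram-based distributed CP (H-DCP) converges at the speed of average consensus, but it sends an entire histogram per round and needs the spectral gap. Their work leaves open whether this trade-off is inherent. Can a protocol have short messages, the speed of averaging, and coverage that requires no knowledge of the network?

We show that coverage never requires a bound on the speed of the network. Whether short messages can match the speed of averaging depends on how the number of devices compares with the amount of data on each.

### 1.2. Main Contributions

Let $n=Km$ be the total number of scores, and define

$$
R(v)=1+\log_+\frac{\log K}{\log (v+\log K)}+\frac{\log_+(1/v)}{\log\log K}. \tag{1}
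$$

1. **The minimax number of rounds.** In the setting of the abstract, locating the target quantile to within a coverage error $\epsilon\in[4/\sqrt n,K^{-2/5}]$ takes $\Theta(\tau R(K\epsilon)\log K)$ rounds (Theorem 5.2). Averaging takes $O(\tau\log K)$ rounds, so $R$ is the price of calibration relative to averaging.

2. **A lower bound for all protocols.** Under the same restrictions on $n$, $\epsilon$ and the message length, $\Omega(R(K\epsilon)\log K)$ rounds are necessary on every data-independent pairwise network, including the complete graph. This holds even if the devices know their own distributions and all future links (Theorem 5.1).

3. **An optimal protocol that certifies its own coverage.** T-DCP attains the bound without knowing $\tau$ (Theorem 4.4). Its sets are valid at all devices and all rounds on any network that is independent of the data and the coins (Theorem 4.1). The devices need indices, a common clock, a shared random seed, and the values of $K$, $n$ and $m$.

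### 1.3. Notations

We write $[K]=\{1,\dots,K\}$, $\log_+x=\max\{\log x,0\}$ and $H=\lceil\log_2K\rceil$. Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf J=\mathbf 1\mathbf 1^T/K$. The left limit of a distribution function $F$ at $q$ is $F(q-)$. The notation $o(1)$ refers to $K\to\infty$.

## 2. Problem Description

Device $k\in[K]$ holds $n_k\ge1$ calibration points drawn i.i.d. from a distribution $\mathrm P_k$, independently across devices. It evaluates them with a shared score function $s(\cdot,\cdot)$. Let $n=\sum_kn_k$ and $m=\max_kn_k$. The test point is drawn independently from the mixture $\sum_kw_k\mathrm P_k$, and $F$ is the distribution function of its score.

Each device maintains a threshold $\hat q_k$ and predicts $\mathcal C_k(x)=\{y:s(x,y)\le\hat q_k\}$. The coverage requirement is

$$
\Pr\big(Y_{\rm test}\in\mathcal C_k(X_{\rm test})\big)\ge1-\alpha. \tag{2}
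$$

Ties between calibration scores are broken by device index and local index. These tags are dropped when a prediction set is formed. We write $N_k(q)$ for the number of scores at device $k$ that are at most $q$, and $N(q)=\sum_kN_k(q)$.

In round $t$ the network activates a matching $\mathcal M_t$, and each matched device sends one message to its partner. All networks are *oblivious*: the sequence $(\mathcal M_t)$ is independent of the data and of the devices' random bits. The devices know $K$, $n$, $m$, their own indices and the round number, and they share a random seed. Let $\mathbf W_t$ be the matrix that averages the two entries of each pair in $\mathcal M_t$.

**Definition 2.1.** A network is *$\tau$-mixing* if, for all $t\ge0$ and all $\mathbf x\perp\mathbf 1$,

$$
\mathbb E\big[\|\mathbf W_{t+\tau}\cdots\mathbf W_{t+1}\mathbf x\|^2\,\big|\,\mathcal M_1,\dots,\mathcal M_t\big]\le\tfrac12\|\mathbf x\|^2 .
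$$

This is a version of the expected consensus condition of Koloskova et al. (2020). It allows deterministic schedules, link failures and dependence across time. Independent rounds with $\lambda_2(\mathbb E\mathbf W_t)\le1-\varrho$, as in Boyd et al. (2006), give $\tau=\lceil1/\varrho\rceil$. The fixed graph of Wen et al. (2025), with spectral gap $\varrho$, can simulate a $\lceil16/\varrho\rceil$-mixing network with constant slowdown (Appendix A.1).

Requirement (2) alone is met by $\hat q_k=+\infty$, so we also ask for accuracy.

**Definition 2.2.** A threshold $q$ is *$\epsilon$-accurate* if $F(q)\ge1-\alpha-\epsilon$ and $F(q-)\le1-\alpha+\epsilon$.

For continuous scores, this says that the coverage given the calibration data is within $\epsilon$ of $1-\alpha$. Centralized CP has accuracy of order $n^{-1/2}$.

## 3. Background

### 3.1. Conformal Prediction with Heterogeneous Devices

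Let $S_{(r)}$ be the $r$-th smallest calibration score and $S_{\rm test}$ the test score. We use two known bounds:

$$
\Pr(S_{\rm test}\le S_{(r)})\ge
\begin{cases}
r/(n+K)&\text{if }w_k\propto n_k+1,\\
(r-1)/n&\text{if }w_k\propto n_k .
\end{cases} \tag{3}
$$

The first is Theorem 4.3 of Lu et al. (2023). The second is Theorem 4.1 of Bhattacharyya & Barber (2024) with group weights $n_k/n$. It therefore suffices to find a threshold whose rank is at least $r$ and not much larger.

### 3.2. Selection by Message Passing

**Gossip.** Kempe et al. (2003) combine random pivots with counting by averaging. In our setting this takes $O(\tau\log^2n)$ rounds. For uniform gossip on the complete graph with one value per device, Haeupler et al. (2018) compute exact quantiles in $O(\log K)$ rounds with high probability. They use the median rule of Doerr et al. (2011) to discard a polynomial fraction of the candidates at a time.

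T-DCP follows that plan, with brackets in the style of Floyd & Rivest (1975). The new difficulties are that samples on a general network are dependent, and that the relevant data may sit on few devices. We do not improve the exact result of Haeupler et al. in its own setting. Asynchronous optimization methods for quantiles are studied by van Elst et al. (2026).

**Majority dynamics.** Amplification by majority gates goes back to the monotone formulas of Valiant (1984). For voting on expanders, the analyses of Cooper et al. (2014) and Shimizu & Shiraga (2020) need either very strong expansion or an initial bias that is large relative to the second eigenvalue. Kang & Rivera (2019) treat i.i.d. initial opinions on dense graphs. We need to amplify a polynomially small bias on every mixing network.

**Lower bounds.** Kuhn et al. (2007) give an $O(D\log_Dn)$-round selection algorithm for fixed graphs of diameter $D$. On poorly connected fixed graphs it can be much faster than gossip. They also prove a matching bound for algorithms that only forward and compare elements. Guha & McGregor (2009) reduce pointer jumping (Nisan & Wigderson, 1993) to selection in streams. The last term of (1) is the counterpart of these bounds. The middle term needs a different construction, in which each pointer is a sum of many independent contributions.

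## 4. Tournament-based Distributed CP

### 4.1. Shuffles and Aggregation

T-DCP runs in epochs $i=1,2,\dots$, and all communication takes place in *shuffles*. In epoch $i$, a shuffle lasts $2^i$ rounds. Each device has five registers. In every round, a matched pair swaps the contents of each register with probability $1/2$, independently across registers, pairs and rounds.

After a shuffle, register $a$ of device $k$ holds what register $a$ of device $\pi_a(k)$ held before it. Given the matchings, $\pi_1,\dots,\pi_5$ are i.i.d. random permutations with $\Pr(\pi_a(k)=j)=P_{kj}$, where $\mathbf P$ is the product of the matrices $\mathbf W_t$ over the shuffle. A shuffle is *adequate* if the network is $\tau$-mixing and $2^i\ge50\tau$.

The routine **Aggregate** performs $\lceil C_1\log(ni)\rceil$ shuffles, where $C_1$ is an absolute constant. Each one implements the updates

$$
x_k\leftarrow\tfrac12\big(x_{\pi_1(k)}+x_{\pi_2(k)}\big),\qquad y_k\leftarrow\max\{y_{\pi_1(k)},y_{\pi_2(k)}\}.
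$$

Device $k$ ends with $\sum_jA_{kj}x_j$ and $\max\{y_j:A_{kj}>0\}$ for a doubly stochastic matrix $\mathbf A$. Put $G_i=10n^5i^2$. The call is *accurate* if $|A_{kj}-1/K|\le1/(KG_i)$ for all $k,j$. An accurate call delivers the global maximum. On input $x_k=KN_k(q)$, it also delivers $N(q)$ after rounding.

### 4.2. Description of T-DCP

The devices maintain a bracket $(\underline q,\overline q]$ with $N(\underline q)<r\le N(\overline q)$. Scores in the bracket are *active*. There are $L$ of them, of which $L_k$ are at device $k$. Set

$$
\gamma=10^{-5},\qquad\phi=K^{-\gamma},\qquad\Lambda=\lfloor\tfrac14\log_5K\rfloor,\qquad
\chi=2000\left(\sqrt{\frac{\min\{1,m/L\}}{H}}+\phi\right). \tag{4}
$$

The routine **Pivot**$(\nu)$ looks for the $\nu$-quantile of the active scores.

1. *Spread.* Each device holds a token with a value $x_k$ and a weight $z_k$, initially zero. Repeat the following $3H$ times.
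   - Put a copy of the token, with half its weight, in each of registers 1 and 2, and shuffle.
   - In the first $H$ repetitions, also create a token of weight $L_k/(HL)$ whose value is a uniformly drawn local active score.
   - Merge the tokens at each device: add their weights, and keep one value with probability proportional to its weight.
2. *Thin.* Keep the value with probability $\min\{1,K\phi z_k\}$. Otherwise replace it by $-\infty$ with probability $p_0=(1/2-\phi\nu)/(1-\phi)$, and by $+\infty$ with probability $1-p_0$.
3. *Mix.* Pass the values through $2H$ shuffles in register 1. Call the results $x^{(0)}_k$.
4. *Tournament.* For $\ell=1,\dots,\Lambda$, copy $x_k^{(\ell-1)}$ into all five registers and shuffle. Let $x_k^{(\ell)}$ be the median of the five registers with probability $0.99$, and the content of register 1 otherwise.
5. *Elect.* Each device draws a uniform layer $\ell_k\in[\Lambda]$ and a uniform priority in $[n^3]$. The pivot is the value $x_k^{(\ell_k)}$ of the device with the highest priority, with ties broken by index. Aggregate distributes it.

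Algorithm 1 gives the full protocol. The tolerance $\Delta$ affects only the number of phases, and $C_2$ is an absolute constant.

---

**Algorithm 1: T-DCP**

**Input:** target rank $r$ and rank tolerance $\Delta\in[1/2,n]$.

Initialize $\hat q_k=+\infty$. For epochs $i=1,2,\dots$:

1. Set $(\underline q,\overline q]=(-\infty,+\infty]$.
2. Perform $16\lceil C_2R(\Delta/m)\rceil$ *phases*. In each phase:
   - Call Pivot at the two levels $\nu_\pm=(r-1-N(\underline q))/L\pm\chi$, clipped to $[0,1]$.
   - For each pivot $x$, compute $N(x)$ by Aggregate. If $N(x)\ge r$, set $\overline q\leftarrow\min\{\overline q,x\}$. Otherwise set $\underline q\leftarrow\max\{\underline q,x\}$.
3. *Certify.* Let $\overline q_k$ be device $k$'s copy of $\overline q$. Draw fresh i.i.d. uniform $g_1,\dots,g_K\in[G_i]$ from the shared seed, and let $\bar g$ be their mean. In one call of Aggregate, average $KN_k(\overline q_k)$ and $g_k$, and take the maximum of $\overline q_k$. Call the outputs $\hat N_k$, $\hat g_k$ and $y_k$.
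4. If $\hat N_k>r-1/2$ and $|\hat g_k-\bar g|\le1$, set $\hat q_k\leftarrow\min\{\hat q_k,y_k\}$.

**Output:** at any round, $\mathcal C_k(x)=\{y:s(x,y)\le\hat q_k\}$.

---

Inaccurate counts, or a small $K$, may leave an instruction in Step 2 undefined. The device then acts arbitrarily within the schedule and the message format. Weights are sent after multiplication by $HL$, so all transmitted numbers are dyadic. A message in epoch $i$ contains $O(1)$ scores and $O(\log(ni))$ further bits.

### 4.3. Theoretical Guarantees

The test on $\hat g_k$ is a checksum in the spirit of Freivalds (1977). It tells a device whether the averaging just performed has converged.

**Theorem 4.1 (Coverage Guarantee for T-DCP).** *Let $K\ge2$ and $r\in[n]$. On every oblivious network, with probability at least $1-n^{-2}$, we have $N(\hat q_k)\ge r$ at all devices and all rounds. Consequently, (2) holds simultaneously over devices and rounds in either of the following cases:*

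- *$w_k\propto n_k$ and $r=\lceil(1-\alpha)n\rceil+2$;*
- *$w_k\propto n_k+1$ and $r=\lceil(1-\alpha)(n+K)\rceil+1$.*

*If this $r$ exceeds $n$, the devices keep $\hat q_k=+\infty$.*

*Proof:* See Appendix A.3. □

The proof uses only Steps 3 and 4 of Algorithm 1. Those steps can therefore certify thresholds produced by any other method, including Q-DCP and H-DCP.

In the rest of this section, $K$ exceeds an absolute constant. The next result shows that dependence between the inputs of the medians does not prevent amplification.

**Proposition 4.2.** *Suppose that the shuffles are adequate. Fix $q$, and suppose that the events $\{x_k^{(0)}\le q\}$ are i.i.d. with probability $p$, independently of the matchings and of the later coins. Let $(k,\ell)$ be uniform on $[K]\times[\Lambda]$.*

- *If $2p-1\ge\phi^2$, then $\Pr(x_k^{(\ell)}>q)\le0.06$.*
- *If $1-2p\ge\phi^2$, then $\Pr(x_k^{(\ell)}\le q)\le0.06$.*

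*Proof:* See Appendix A.4. □

**Proposition 4.3.** *Suppose that the shuffles are adequate and that all devices hold the same bracket and the correct $L\ge1$. Let $a_1<\dots<a_L$ be the active scores, and put $a_0=\underline q$. For $\nu\in[0,1]$ and $0\le j\le L$, the pivot $x$ of Pivot$(\nu)$ satisfies*

$$
\Pr(x>a_j)\le\tfrac19\ \text{ if } j/L\ge\nu+\chi,\qquad \Pr(x\le a_j)\le\tfrac19\ \text{ if } j/L\le\nu-\chi .
$$

*Proof:* See Appendix A.5. □

**Theorem 4.4 (Calibration Time of T-DCP).** *Let the network be $\tau$-mixing with $\tau\le2^n$. Let $T$ be the first round at which $N(\hat q_k)\le r+\Delta$ for all $k$. For every set of scores,*

$$
\mathbb ET=O\big(\tau\,R(\Delta/m)\log n\big).
$$

*Proof:* See Appendix A.6. □

Thresholds never increase, so the rank bound persists after round $T$.

## 5. Fundamental Limits

In this section, $n_k=m$ and $w_k=1/K$ for all $k$. Scores take values in $[n]$, so each fits in $O(\log n)$ bits. Messages have $B$ bits.

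**Assumption 5.0.** The constants $\alpha\in(0,1)$ and $A\ge2$ are fixed, $K$ is sufficiently large in terms of them, and

$$
n\le K^A,\qquad 4/\sqrt n\le\epsilon\le K^{-2/5},\qquad 1\le B\le(\log K)^A .
$$

Constants in this section may depend on $\alpha$ and $A$.

### 5.1. Description of the Hard Instance

We measure probability in units in which each device has mass one, so the permitted error is $K\epsilon$. Suppose that each of $u$ devices independently places an atom of mass $\mu$ to the left or to the right of a region. Together they shift the quantile by about $\mu\sqrt u$, and predicting the shift requires hearing from most of them. If each device does this for many regions, short messages help only once the relevant region is known. The instance nests this construction.

Set $\ell_0=\lfloor\frac14\log_2K\rfloor$ and $d=H^4\ell_0B$, so that $\log d=\Theta(\log\log K)$. Define integers

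$$
e_0=\lfloor\tfrac15\log_dK\rfloor,\qquad f_j=\max\{1,\lceil e_j/2\rceil\},\qquad e_{j+1}=e_j-f_j-2 .
$$

Put $M_j=d^{e_j}$, $u_j=d^{2f_j}$ and $\mu_j=M_j/(du_j)$. Then

$$
u_j\mu_j=M_j/d,\qquad M_{j+1}=\mu_j\sqrt{u_j}/d,\qquad 1/(d\mu_j)\in\{1,2,\dots\}. \tag{5}
$$

Let $h$ be the largest index with $M_h\ge dK\epsilon$, or $h=0$ if there is none. The instance is used only when $h\ge2$.

**The tree.** The instance is an ordered tree of depth $h$. A leaf is a single score value with mass $M_h$. A node $v$ of depth $j<h$ consists, in increasing order of score, of a left point, $d(d-1)\sqrt{u_j}$ children, and a right point.

Node $v$ has a *team* of $u_j$ devices. Each member $k$ has an independent fair bit $\xi_{k,v}$. It places mass $\mu_j$ on the left point if $\xi_{k,v}=1$, and on the right point otherwise. By (5), the total mass of $v$ is $M_j$ whatever the bits are.

**The teams.** Siblings are divided into *blocks* of $d$ consecutive nodes, and the root forms its own block. All nodes of a block have the same team. Teams are disjoint. Each team serves blocks of a single depth $j$, up to $1/(d\mu_j)$ of them, so each member uses mass at most one. We use as few teams as possible. Team members are called *players*, and they are placed at uniformly random distinct devices.

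**The remaining mass.** Add a bottom value and a top value outside the tree, and draw $\zeta$ uniformly from $[0,M_0)$. The non-players share the mass of the leaves and a mass $(1-\alpha)K-\zeta$ at the bottom value. All unused mass goes to the top value. Thus the target quantile lies at cumulative mass $\zeta$ within the tree.

### 5.2. Theoretical Guarantees

Call a round *active* if its matching is nonempty.

**Theorem 5.1 (Lower Bound).** *Under Assumption 5.0, there is a constant $c>0$ with the following property. Take any oblivious network in which at most $cR(K\epsilon)\log K$ of the first $T$ rounds are active, and any randomized protocol with $B$-bit messages. Then there are score distributions for which the probability that all thresholds are $\epsilon$-accurate after round $T$ is less than $3/4$. This remains true if each device knows its own distribution and all the matchings.*

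*Proof:* See Appendix A.7. □

Let $T^*$ be the least $T$ for which some protocol with $B$-bit messages has the following two properties after round $T$, on every $\tau$-mixing network and for all score distributions. Every device satisfies (2), and with probability at least $3/4$ all thresholds are $\epsilon$-accurate.

**Theorem 5.2 (Minimax Round Complexity).** *Let Assumption 5.0 hold, let $1\le\tau\le2^n$, and let $B\ge C_0\log n$ for a sufficiently large absolute constant $C_0$. Then*

$$
T^*=\Theta\left(\tau\log K\left[1+\log_+\frac{\log K}{\log(K\epsilon+\log K)}+\frac{\log_+(1/(K\epsilon))}{\log\log K}\right]\right).
$$

*Proof:* See Appendix A.8. □

At the centralized accuracy $\epsilon=4/\sqrt n$ we have $K\epsilon=4\sqrt{K/m}$. For fixed $\theta>0$, substitution gives the following regimes.

| Scores per device | $T^*$ |
|---|---|
| $m\le K^{1-\theta}$ | $\Theta(\tau\log K)$ |
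| $m$ within a polylogarithmic factor of $K$ | $\Theta(\tau\log K\log\log K)$ |
| $K^{1+\theta}\le m\le K^{A-1}$ | $\Theta(\tau\log^2K/\log\log K)$ |

In the first regime, T-DCP combines the message size of Q-DCP, up to a constant factor, with the speed of averaging. In the other two, no pairwise protocol with short messages can do so.

## 6. Conclusion

This work has determined the minimax number of rounds for conformal calibration by pairwise gossip, in the range of Theorem 5.2. Calibration to centralized accuracy costs a constant number of averaging operations when devices outnumber the local data polynomially. It costs provably more once the local data catch up. Coverage can be certified throughout without knowledge of the network's speed.

Three limitations remain. The constants in the speed guarantee are far too large for practice, so we report no experiments; this does not affect the coverage certificate. The dependence on $\tau$ is tight in the worst case over networks, not for each network. Finally, the lower bound concerns pairwise exchanges and does not cover broadcast to many neighbors at once.

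## Impact Statement

The results are theoretical. T-DCP passes individual scores between devices, although not the underlying examples, and it offers no formal privacy guarantee.

## A. Proofs of Main Results

### A.1. Simulation on a Fixed Graph

Let $\mathbf W$ be a symmetric consensus matrix with nonnegative off-diagonal entries, $\mathbf W\mathbf 1=\mathbf 1$ and $\|\mathbf W-\mathbf J\|_2\le1-\varrho$. Its off-diagonal row sums are at most 2.

Each device becomes a proposer or a listener with equal probability. A proposer $k$ proposes to neighbor $j$ with probability $W_{kj}/2$. A listener accepts if it receives exactly one proposal. A given device receives a proposal from the others with probability at most $1/2$, so edge $\{k,j\}$ is matched with probability at least $W_{kj}/8$.

It follows that $\mathbf I-\mathbb E\mathbf W_t\succeq(\mathbf I-\mathbf W)/16$. Since $\mathbf W_t$ is an orthogonal projection, $\mathbb E\|\mathbf W_t\mathbf x\|^2\le(1-\varrho/16)\|\mathbf x\|^2$ for $\mathbf x\perp\mathbf 1$. The simulated network is therefore $\lceil16/\varrho\rceil$-mixing. Each of its rounds takes three broadcast rounds.

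### A.2. Properties of Shuffles

Put $\lambda=2^{-50}$. Bounds for adequate shuffles hold conditionally on everything that precedes them. For $\mathbf x\perp\mathbf 1$, Definition 2.1 gives

$$
\mathbb E\|\mathbf P\mathbf x\|^2\le\lambda\|\mathbf x\|^2 . \tag{6}
$$

Let $\mathbf Q$ be the product of the matrices of $s$ consecutive adequate shuffles. Applying (6) to each column gives

$$
\mathbb E\|\mathbf Q-\mathbf J\|_F^2\le K\lambda^s . \tag{7}
$$

Since $\pi_1$ and $\pi_2$ are independent given the matchings, for $\mathbf x\perp\mathbf 1$ we also have

$$
\mathbb E\sum_k\Big(\frac{x_{\pi_1(k)}+x_{\pi_2(k)}}2\Big)^2=\frac{\|\mathbf x\|^2+\mathbb E\|\mathbf P\mathbf x\|^2}{2}\le\frac23\|\mathbf x\|^2 . \tag{8}
$$

After $s$ steps of Aggregate, $\mathbb E\|\mathbf A-\mathbf J\|_F^2\le K(2/3)^s$. By Markov's inequality, we can fix $C_1$ so that a call with adequate shuffles is accurate with probability at least $1-n^{-3}$.

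The next lemma is a standard correlation inequality (Liggett, 1985; Sauerwald & Sun, 2012).

**Lemma A.1.** *Condition on the matchings. Let $\pi$ be the permutation of one register over any sequence of rounds, and let $\mathbf P$ be the corresponding matrix. For $f\ge0$ and $k\ne j$,*

$$
\mathbb E[f(\pi(k))f(\pi(j))]\le(\mathbf Pf)(k)\,(\mathbf Pf)(j).
$$

*Proof.* Consider one round. If $k$ and $j$ are not matched to each other, the two factors are independent. If they are, their product is $f(k)f(j)\le((f(k)+f(j))/2)^2$. A permutation keeps distinct points distinct, so induction on the rounds proves the claim. □

We also use a result of Borcea et al. (2009, Theorems 4.9 and 4.20). Start from a deterministic binary vector and apply a sequence of prescribed transpositions, each independently with probability $1/2$. The resulting vector is strongly Rayleigh, and hence negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance.

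**Lemma A.2.** *Apply $2H$ adequate shuffles to a fixed binary vector with mean $p$, and call the result $\mathbf X$. With probability $1-o(1)$ over the matchings, the following holds for every $S\subseteq[K]$ with $|S|\le K^{1/4}$. Given the matchings, the law of $(X_k)_{k\in S}$ is within total variation distance $6K^{-1/2}$ of i.i.d. Bernoulli$(p)$.*

*Proof.* Split the shuffles into two halves. By (7), with probability $1-o(1)$, all entries of the matrices of both halves are within $K^{-5}$ of $1/K$. Condition on such matchings.

Let $\mathbf Y$ be the vector after the first half, and $\pi$ the permutation of the second half. All coordinates of $\mathbf Y$ and $\mathbf X$ have mean within $K^{-4}$ of $p$. The covariances between distinct coordinates of $\mathbf Y$ are nonpositive. Since $\sum_aY_a$ is constant,

$$
\sum_{a\ne b}|\mathrm{Cov}(Y_a,Y_b)|=\sum_a\mathrm{Var}(Y_a)\le K/4 .
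$$

Lemma A.1, with $f$ the indicator of $\{a,b\}$, gives $\Pr(\pi(k)=a,\pi(j)=b)\le16/K^2$. Hence $\mathbb EX_kX_j\ge\max\{p-K^{-4},0\}^2-4/K$, and so $-5/K\le\mathrm{Cov}(X_k,X_j)\le0$.

We finish with a covariance comparison in the manner of Newman (1984). Take a test function on $\{0,1\}^S$ with values in $[0,1]$, and replace its arguments one at a time by independent copies. Replacing $X_k$ changes the expectation by $\mathrm{Cov}(X_k,\psi)$ in absolute value, where $\psi\in[-1,1]$ is a function of the coordinates $X_j$ not yet replaced.

Both functions $2\sum_jX_j\pm\psi$ are increasing. Negative association therefore gives $|\mathrm{Cov}(X_k,\psi)|\le2\sum_j|\mathrm{Cov}(X_k,X_j)|$. The total change is at most $5|S|^2/K$. Adjusting the means to $p$ costs at most $|S|K^{-4}$ more. □

### A.3. Proof of Theorem 4.1

Consider the certification call in epoch $i$. Its matrix $\mathbf A$ depends only on the matchings and the swap coins, so it is independent of $(g_j)$. We have

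$$
\hat g_k-\bar g=\sum_j(A_{kj}-1/K)g_j .
$$

Call row $k$ *wrong* if $|A_{kj}-1/K|>1/(2Kn)$ for some $j$. Fix such a $j$ and all the other values of $g$. At most $5Kn$ values of $g_j$ pass the checksum. The probability that a wrong row ever passes is therefore at most

$$
\sum_{i\ge1}\frac{5K^2n}{10n^5i^2}\le n^{-2}.
$$

Now suppose that row $k$ is not wrong. All its entries are positive, so $y_k=\max_j\overline q_j$. Moreover, $|\hat N_k-\sum_jN_j(\overline q_j)|\le1/2$. If the device accepts, the integer $\sum_jN_j(\overline q_j)$ exceeds $r-1$, and hence $N(y_k)\ge r$. This proves the first claim.

All the prediction sets thus contain $Y_{\rm test}$ with probability at least $\Pr(S_{\rm test}\le S_{(r)})-n^{-2}$. By (3), the stated choices of $r$ leave a slack of $1/n$ and $1/(n+K)$, respectively. Both are at least $n^{-2}$. □

### A.4. Proof of Proposition 4.2

By symmetry it suffices to prove the first claim. Put $\sigma_k^\ell=1$ if $x_k^{(\ell)}\le q$, and $\sigma_k^\ell=-1$ otherwise. Medians of values become majorities of signs.

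The permutations define a circuit in which gate $(k,\ell)$ has the five children $(\pi_a^\ell(k),\ell-1)$. The *cone* of a gate consists of the gate and its descendants. A gate is *clean* if the cones of its five children are pairwise disjoint.

**Most gates are clean.** If $(k,\ell)$ is not clean, two downward paths leave it through different registers and first meet at some depth $s\le\ell$. There are at most $25^s$ choices for their two sequences of registers.

Fix one choice and a meeting device $y$, and condition on the matchings. At each step, the paths either use different registers and move independently, or use the same register from distinct devices. Apply Lemma A.1 to the steps of the second kind, starting from the indicator of $y$ and working upward. The paths first meet at $y$ at depth $s$ with probability at most $Q_{ky}^2$, where $\mathbf Q$ is the matrix of these $s$ shuffles.

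By (7), $\mathbb E\|\mathbf Q\|_F^2\le1+K\lambda^s$. The expected fraction of gates in a layer that are not clean is thus at most

$$
\sum_{s=1}^\Lambda25^s(\lambda^s+1/K)\le50\lambda+2K^{-1/2}. \tag{9}
$$

**The bias of one gate.** Let $b_k^\ell$ be the mean of $\sigma_k^\ell$ given the circuit. It depends only on the first $\ell$ layers.

Given the circuit and the coins that choose between median and copy, every sign and every majority is an odd increasing function of the inputs. Its mean is therefore nonnegative. It follows that

$$
b_k^\ell\ge0.01\,b^{\ell-1}_{\pi_1^\ell(k)}\ge0 . \tag{10}
$$

At a clean gate, the five children are independent given the circuit. Suppose that four of them have mean at least $\theta$, where $0\le\theta\le0.9$. By monotonicity, the mean of their majority is at least its value when the five means are $(\theta,\theta,\theta,\theta,0)$. That value is $\theta(3-\theta^2)/2$. Hence

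$$
b_k^\ell\ge0.99\,\theta(3-\theta^2)/2\ge1.08\,\theta . \tag{11}
$$

**The bias of one layer.** Put $\eta=10^{-6}$ and $\theta_0=\phi^2$. We define $\theta_\ell$ recursively so that the set $\mathcal B_\ell=\{k:b_k^\ell<\theta_\ell\}$ always has at most $\eta K$ elements. Initially $\mathcal B_0$ is empty.

Call layer $\ell$ *good* if all but $\eta K$ of its gates are clean and have at most one child in $\mathcal B_{\ell-1}$. Set

$$
\theta_\ell=\begin{cases}\min\{1.08\,\theta_{\ell-1},\,0.9\}&\text{if layer $\ell$ is good},\\ 0.01\,\theta_{\ell-1}&\text{otherwise.}\end{cases}
$$

In a good layer, (11) gives $|\mathcal B_\ell|\le\eta K$. In a bad layer, the same bound follows from (10), because $\pi_1^\ell$ is a permutation.

The set $\mathcal B_{\ell-1}$ is determined before shuffle $\ell$. By (6), the expected fraction of gates with two or more children in it is at most

$$
10\,\mathbb E\|\mathbf P\mathbf 1_{\mathcal B_{\ell-1}}\|^2/K\le10(\eta^2+\lambda\eta).
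$$

Together with (9) and Markov's inequality, this shows that each layer is bad with probability at most $10^{-4}$.

**Counting layers.** Let $n_{\rm b}$ count the bad layers, and let $n_{\rm g}$ count the good layers with $\theta_\ell<0.9$. Then $1\ge\theta_\Lambda\ge\phi^2\,1.08^{n_{\rm g}}\,100^{-n_{\rm b}}$, so $n_{\rm g}\le26\gamma\ln K+60n_{\rm b}$.

For large $K$ we have $\Lambda\ge(\ln K)/7$, and so $\mathbb E(n_{\rm g}+n_{\rm b})\le0.01\Lambda$. A uniform layer therefore has $\theta_\ell=0.9$ with probability at least $0.99$. Thus $\mathbb E\sigma_k^\ell\ge0.99(1-\eta)\,0.9\ge0.88$, which proves the claim. □

### A.5. Proof of Proposition 4.3

Put $\beta_k=L_k/L$, so that $\|\boldsymbol\beta\|^2\le\min\{1,m/L\}$.

**Spreading.** Let $\mathbf z^{(t)}$ be the weights after $t$ repetitions, and put $\delta_t^2=\mathbb E\|(\mathbf I-\mathbf J)\mathbf z^{(t)}\|^2$. By (8) and Minkowski's inequality,

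$$
\delta_t\le\sqrt{2/3}\,\delta_{t-1}+\mathbb I\{t\le H\}\,\|\boldsymbol\beta\|/H .
$$

Hence $\delta_t\le6\|\boldsymbol\beta\|/H$ for all $t$, and $\delta_{3H}^2\le36(2/3)^{2H}\le36/K$. The total weight is at most one, so

$$
\mathbb E\|\mathbf z^{(t)}\|^2\le36\|\boldsymbol\beta\|^2/H^2+1/K,\qquad\mathbb E\|\mathbf z^{(3H)}\|^2\le37/K. \tag{12}
$$

Let $U_t$ be the total weight of the tokens whose value is at most $a_j$. Condition on the past and on shuffle $t$. The new weights are then determined, and the new values are independent across devices. Thus $U_t-U_{t-1}$ has conditional mean $\mathbb I\{t\le H\}\,j/(LH)$ and conditional variance at most $\|\mathbf z^{(t)}\|^2/4$. Martingale increments are orthogonal, so (12) gives

$$
\mathbb E(U_{3H}-j/L)^2\le27\|\boldsymbol\beta\|^2/H+H/K. \tag{13}
$$

**Thinning.** Let $p$ be the fraction of devices whose value is at most $a_j$ after Step 2. Given Step 1, its standard deviation is at most $K^{-1/2}\le\phi^2$, and its mean is

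$$
p_0+\frac1K\sum_k\min\{1,K\phi z_k\}\big(\mathbb I\{x_k\le a_j\}-p_0\big).
$$

Replacing the minimum by $K\phi z_k$ turns this mean into $1/2+\phi(U_{3H}-\nu)$. The replacement changes it by at most $K\phi^2\|\mathbf z^{(3H)}\|^2$. By (12) and (13), for large $K$,

$$
\mathbb E\big|p-\tfrac12-\phi(j/L-\nu)\big|\le\phi\big(6\|\boldsymbol\beta\|/\sqrt H+39\phi\big).
$$

Suppose that $j/L\ge\nu+\chi$. Markov's inequality and (4) give $2p-1\ge\phi^2$ with probability at least $0.98$.

**Mixing and tournament.** Condition on an outcome of Steps 1 and 2 with $2p-1\ge\phi^2$. Given the matchings and the coins of Steps 4 and 5, the event $\{x\le a_j\}$ depends on a fixed set of at most $5^\Lambda\le K^{1/4}$ indicators $\mathbb I\{x_k^{(0)}\le a_j\}$. By Lemma A.2, replacing these by i.i.d. Bernoulli$(p)$ variables changes its probability by $o(1)$.

Priorities tie with probability at most $1/K$. Without ties, the elected device and layer are uniform. Proposition 4.2 now gives $\Pr(x>a_j)\le0.02+0.06+o(1)\le1/9$. The other case is symmetric. □

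### A.6. Proof of Theorem 4.4

Consider an epoch with adequate shuffles. We first analyze it with every output of Aggregate replaced by its exact value. Then $N(\underline q)<r\le N(\overline q)$ holds throughout, and $L$ never increases.

**One phase.** Put $j_0=r-1-N(\underline q)$, and measure ranks within the active set at the start of the phase. Call the phase *successful* if the new upper end has rank less than $j_0+1+2\chi L$ and the new lower end has rank greater than $j_0-2\chi L$.

If $j_0+2\chi L>L-1$, the old upper end already qualifies. Otherwise $\nu_+$ is not clipped. Apply Proposition 4.3 at $j_0$ and at $j=\lceil j_0+2\chi L\rceil$. With probability at least $7/9$, the pivot lies in $(a_{j_0},a_j]$, and so the new upper end qualifies.

If $j_0-2\chi L<0$, the old lower end already qualifies. Otherwise $\nu_-$ is not clipped, and the same argument applies at $\lfloor j_0-2\chi L\rfloor$ and $j_0$.

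Each phase therefore succeeds with conditional probability at least $1/2$. After a success, the new number of active scores satisfies $L'<1+4\chi L$.

**The number of successes needed.** Put $x=(L-1)/m$, which is initially at most $K$. If $L\ge2$, a success gives $x'\le8\chi x$. By (4), for large $K$,

$$
x'\le\max\big\{\min\{x,\sqrt x\}\,H^{-1/4},\ xK^{-\gamma/2}\big\}. \tag{14}
$$

Let $v=\Delta/m$. While $x>\max\{v,\log K\}$, each success either halves $\log x$ or lowers it by $(\gamma/2)\log K$. This stage needs

$$
O\Big(1+\log_+\frac{\log K}{\log(v+\log K)}\Big)
$$

successes. Afterwards each success divides $x$ by at least $H^{1/4}$. A further $O(1+\log_+(1/v)/\log\log K)$ successes give $x\le v$.

We can thus fix $C_2$ so that $R'=\lceil C_2R(v)\rceil$ successes give $N(\overline q)\le r+L-1\le r+\Delta$. By binomial domination and Chebyshev's inequality, $16R'$ phases contain fewer than $R'$ successes with probability at most $4/49$.

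**Summing over epochs.** The real epoch agrees with the idealized one unless one of its $O(R')=O(\log n)$ calls of Aggregate is inaccurate. This has probability $o(1)$. If all calls are accurate, every device also passes both certification tests. Hence each epoch $i\ge i_0=\lceil\log_2(50\tau)\rceil$ completes the calibration with conditional probability at least $7/8$.

Epoch $i$ lasts $O(2^iR(v)\log(ni))$ rounds, and $i_0=O(n)$. Therefore

$$
\mathbb ET=O\Big(R(v)\sum_{i\ge1}2^i\log(ni)\,8^{-\max\{i-i_0,0\}}\Big)=O(\tau R(v)\log n). \qquad\square
$$

### A.7. Proof of Theorem 5.1

We give each device its own distribution and make all coins and matchings public. A device can then generate its own samples, so this only helps the protocol. We show that neither $\ell_0$ nor $(h-1)\ell_0$ active rounds suffice, and that $\max\{1,h-1\}=\Omega(R(K\epsilon))$.

**Step 1: $\ell_0$ active rounds do not suffice.** Let every device put mass $1-\alpha+2\epsilon$ on score 1 and the rest on score 2. The only accurate threshold is 1.

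Now modify a uniformly random set of $\lceil K^{2/3}\rceil$ devices so that all their mass is on score 2. Since $\epsilon\le K^{-2/5}$, the threshold 1 is no longer accurate.

After $\ell_0$ active rounds, the state of device 1 depends on the inputs of at most $2^{\ell_0}\le K^{1/4}$ devices. With probability $1-o(1)$, none of them was modified. The protocol cannot succeed with probability $3/4$ in both cases.

**Step 2: the depth of the tree.** Put $e^*=1+\log_d(K\epsilon)$, so that $h$ is the last index with $e_h\ge e^*$.

While $e_j\ge2$, we have $e_{j+1}+5\ge(e_j+5)/2$. Therefore

$$
h\ge\log_2\frac{e_0+5}{\max\{e^*,2\}+5}-1\ge\log_2\frac{\log K}{\log(K\epsilon+\log K)}-O(1).
$$

The first $e_j$ below 2 is at least $-1$, and each later step subtracts exactly 3. Therefore also

$$
h\ge\tfrac13\log_d\frac1{K\epsilon}-O(1).
$$

These two bounds give $\max\{1,h-1\}=\Omega(R(K\epsilon))$. Every step subtracts at least 3, so $h=O(\log K/\log\log K)$, and $h\le H$ for large $K$. From now on assume $h\ge2$.

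**Step 3: the instance is admissible.** There are at most $M_0/M_j$ nodes of depth $j$. By (5), the number of players of depth $j$ is at most $u_j+M_0/d\le2d^2M_0$. Since $M_0\le K^{1/5}$, there are at most $K^{1/4}$ players in all. For large $K$, the non-players can therefore carry the mass assigned to them.

There are at most $M_0/M_h\le1/\epsilon$ leaves. The instance thus uses at most $3/\epsilon+2\le n$ score values.

Let $V_j$ be the node of depth $j$ whose interval of cumulative mass contains $\zeta$, if there is one. For every choice of the bits, the leaves occupy a fraction $(1-1/d)^h$ of $[0,M_0)$. So $V_h$ fails to exist with probability at most $h/d$.

The probability that $\zeta$ lies within $K\epsilon$ of an end of its leaf's interval is at most $2K\epsilon/M_h\le2/d$. Outside these two events, the only accurate threshold is the value of $V_h$. It remains to show that a non-player finds $V_h$ with probability $o(1)$.

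**Step 4: reduction to simultaneous messages.** Divide the active rounds into $h-1$ *stages* of length $\ell_0$. Within a stage, information from one device reaches at most $K^{1/4}$ devices. The players are placed at random. The probability that, in some stage, information can pass from one player to another is therefore at most

$$
hK^{1/2}K^{1/4}/(K-1)=o(1).
$$

Discard this event.

Let $\omega$ collect $\zeta$, the placement, the matchings and all coins. Let $\Pi_j$ be the record of all messages sent by players in the first $j$ stages. After stage $j$, the state of every non-player is a function of $(\omega,\Pi_j)$. A player's messages in stage $j+1$ comprise at most $\ell_0B$ bits. They are a function of $\omega$, $\Pi_j$ and that player's own bits.

Let $\Xi_{<j}$ denote all bits of the players of depth less than $j$, and put $\mathcal F_j=\sigma(\omega,\Xi_{<j},\Pi_j)$. Given $\mathcal F_j$, the inputs of the remaining players are independent. The input of player $k$ is uniform on the set of inputs that would have produced its messages in $\Pi_j$. Write the relative size of this set as $2^{-D_{k,j}}$.

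Fix $\omega$ and the inputs of all other players. These sets then partition the input space of player $k$ into at most $2^{j\ell_0B}$ parts. Hence

$$
\mathbb E\big[D_{k,j}\,\big|\,\omega,\text{ the other players' inputs}\big]\le h\ell_0B. \tag{15}
$$

**Step 5: an unpredictable child.** For a node $v$ of depth $j<h$, define

$$
I_j(v)=\frac1{u_j}\sum_{k\in\mathrm{team}(v)}\Big(1-\mathsf h\big(\Pr(\xi_{k,v}=1\mid\mathcal F_j)\big)\Big),
$$

where $\mathsf h$ is the binary entropy in bits. Let $E_j\in\mathcal F_j$ be the event that $V_j$ exists and $I_j(V_j)\le1/12$. The event $E_0$ always holds.

On $E_j$, at least half of the conditional probabilities in $I_j(V_j)$ lie in $[1/4,3/4]$, because $1-\mathsf h(1/4)>1/6$. Let $S=\sum_k\xi_{k,V_j}$, whose summands are independent given $\mathcal F_j$. Fourier inversion gives, on $E_j$,

$$
\max_s\Pr(S=s\mid\mathcal F_j)\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(-\frac{3u_j}{16}\sin^2\frac t2\Big)dt\le\frac3{\sqrt{u_j}} .
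$$

The position of $\zeta$ within $V_j$ is determined by $(\omega,\Xi_{<j})$, and the left point of $V_j$ has mass $\mu_jS$. Each child is therefore selected by at most $M_{j+1}/\mu_j=\sqrt{u_j}/d$ values of $S$; this number is an integer. Consequently,

$$
\Pr(V_{j+1}=v\mid\mathcal F_j)\le3/d\qquad\text{on }E_j,\text{ for every }v. \tag{16}
$$

**Step 6: the induction.** Let $j\le h-2$. Let $\mathcal N_j$ be the set of children of $V_j$ that are selected by some value of $S$ with $|S-u_j/2|\le H\sqrt{u_j}$. It is empty if $V_j$ does not exist. This set is determined by $(\omega,\Xi_{<j})$. It lies within a run of $2Hd+1$ consecutive children, so it meets at most $2H+1$ blocks.

Given $(\omega,\Xi_{<j})$, the variable $S$ is Binomial$(u_j,1/2)$. By Chebyshev's inequality,

$$
\Pr(V_{j+1}\text{ exists and }V_{j+1}\notin\mathcal N_j)\le1/(4H^2). \tag{17}
$$

All nodes of a block share a team. By subadditivity of entropy, the sum of $I_{j+1}(v)$ over a block is at most the average of $D_{k,j+1}$ over that team. So (15) gives

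$$
\mathbb E\sum_{v\in\mathcal N_j}I_{j+1}(v)\le(2H+1)h\ell_0B. \tag{18}
$$

The numbers $I_{j+1}(v)$ are functions of $\omega$, $\Pi_j$ and the inputs of the players of depth $j+1$. This is because the stage-$(j+1)$ messages of those players depend on nothing else. Given $\mathcal F_j$, the node $V_{j+1}$ is a function of the inputs of the players of depth $j$. Hence $V_{j+1}$ and the family $I_{j+1}(\cdot)$ are independent given $\mathcal F_j$.

Combining this independence with (16), (18) and Markov's inequality yields

$$
\Pr\big(E_j,\ V_{j+1}\in\mathcal N_j,\ I_{j+1}(V_{j+1})>\tfrac1{12}\big)\le\frac{36(2H+1)h\ell_0B}{d}\le\frac{108}{H^2}. \tag{19}
$$

Summing (17) and (19) over $j$ shows that

$$
\Pr(V_h\text{ exists and }E_{h-1}\text{ fails})\le109h/H^2=o(1).
$$

After $h-1$ stages, the output of a non-player is $\mathcal F_{h-1}$-measurable. On $E_{h-1}$, it equals the value of $V_h$ with conditional probability at most $3/d$, by (16).

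The success probability, averaged over the random instance, is therefore $o(1)$. The instance is independent of the matchings and the coins, so some fixed choice of distributions has success probability $o(1)$. □

### A.8. Proof of Theorem 5.2

**Lower bound.** In each round divisible by $\tau$, activate an independent uniformly random maximum matching of the complete graph. Activate nothing in the other rounds.

In an active round, each pair is matched with probability at least $1/K$. Hence $\mathbb E\|\mathbf W_t\mathbf x\|^2\le\|\mathbf x\|^2/2$ for $\mathbf x\perp\mathbf 1$, and the network is $\tau$-mixing. Only $\lfloor T/\tau\rfloor$ of the first $T$ rounds are active. Theorem 5.1 gives $T^*=\Omega(\tau R(K\epsilon)\log K)$.

**Upper bound.** Run T-DCP with $r=\lceil(1-\alpha)n\rceil+2$ and $\Delta=\epsilon n/4$. Stop it at ten times the bound of Theorem 4.4. Since $\Delta/m=K\epsilon/4$ and $\log n=O(\log K)$, this is $O(\tau R(K\epsilon)\log K)$ rounds. The epoch index remains $O(n)$, so messages have $O(\log n)$ bits.

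Coverage follows from Theorem 4.1. By Theorems 4.1 and 4.4 and Markov's inequality, with probability at least $0.9-n^{-2}$, all thresholds lie between $S_{(r)}$ and $S_{(\lfloor r+\Delta\rfloor)}$.

Let $q_\pm=\min\{q:F(q)\ge1-\alpha\pm\epsilon\}$. Every threshold in $[q_-,q_+]$ is $\epsilon$-accurate.

- The number of scores below $q_-$ has mean at most $(1-\alpha-\epsilon)n$, whereas $r\ge(1-\alpha)n$.
- The number of scores at most $q_+$ has mean at least $(1-\alpha+\epsilon)n$, whereas $r+\Delta\le(1-\alpha+\epsilon/2)n$.

By Hoeffding's inequality, each of the events $S_{(r)}<q_-$ and $S_{(\lfloor r+\Delta\rfloor)}>q_+$ has probability at most $e^{-n\epsilon^2/2}\le e^{-8}$. All thresholds are therefore $\epsilon$-accurate with probability at least $0.9-n^{-2}-2e^{-8}\ge3/4$. □
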